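# Teaching Randomized Learners with Memory Linear in the VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbach and Zeugmann asked for a natural neighborhood relation for their randomized learners with bounded memory. We give one that works for every finite concept class. The learner keeps its latest examples in a queue. When contradicted, it moves to a consistent concept nearest in Hamming distance to its *anchor*, an earlier hypothesis that it renews only rarely.

For a class of VC dimension $d$ over $n$ instances, a queue of $O(d)$ examples suffices. A teacher who answers the current hypothesis with a uniformly random counterexample teaches every target, from every initial hypothesis, in $O(d\log(2n/d))$ expected rounds. For this teacher, the time is optimal in the worst case, up to a constant factor, among all learners. So is the memory, among learners whose state consists of examples and two concepts, one being the hypothesis.

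In contrast, the recent refutation of the recursive teaching conjecture implies that learners sampling from a fixed prior can need exponential time with any memory linear in $d$. Our geometric convergence bound extends to real-valued classes of finite pseudo-dimension over a finite domain, with no convexity assumption.

*Key words:* Algorithmic teaching, randomized algorithms, bounded memory, VC dimension, random counterexamples

## 1. Introduction

A student who is corrected in class does not start from scratch. She adjusts what she believed before, and she soon forgets the corrections themselves. Her teacher usually knows little about the alternatives she is considering and just points out some of her errors. It is natural to ask whether so modest an arrangement works for every concept, and how much the student has to remember.

Algorithmic teaching began with the teaching dimension [1, 2], the number of examples needed to exclude all concepts but the target. It can equal the size of the domain even if the VC dimension $d$ is one. Much later work has therefore looked for a model that rules out coding tricks and in which $O(d)$ examples are enough.

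One approach lets the learner rank the concepts in advance. This leads to the recursive teaching dimension [3], which is $O(d^2)$ by a theorem of Hu, Wu, Li, and Wang [4]. Simon and Zilles [5] asked whether it is $O(d)$. A recent preprint [6] answers negatively, and also refutes the corresponding conjecture for no-clash teaching.

A second approach lets the next hypothesis depend on the present one [7, 8]. Mansouri *et al.* [9] obtain $O(d)$ examples in this way. Their learner follows preferences that are constructed for the class, depend on the version space, and must be known to the teacher.

Balbach and Zeugmann [10] separated the number of examples *presented* from the number *remembered*. Their learner keeps the last $\mu$ examples and, when contradicted, draws a consistent concept uniformly at random. Memory and feedback both influence its teaching time, but this time is never below half the teaching dimension [10, Lemma 12]. They suggested nonuniform priors, selective memory, and neighborhoods of the current hypothesis as refinements, and left open what a natural neighborhood should be.

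Their distinction suggests asking for linear *memory*. We look for a model with the following properties.

1. The learner is consistent and conservative, hypothesizes only concepts from the class, and follows the same rule for all classes.
2. Its memory is a queue of $O(d)$ examples.
3. The teacher needs no knowledge of the class, so there is nothing to collude about.
4. The teaching time is linear in $d$ and logarithmic in the size of the domain.

We achieve all four. Neighborhoods are measured in Hamming distance, but they are centered at an *anchor*, a hypothesis the learner held about $\Theta(d)$ rounds ago. The anchor is the only addition to the state of the learner in [10]. The teacher presents uniformly random counterexamples. The expected error then decreases by a constant factor every $O(d)$ rounds (Theorem 8).

The reason is as follows. A hypothesis that is no farther from the anchor than the target is makes at least half of its errors where the anchor errs. Thus the counterexamples keep falling into one fixed region. The error sets must avoid the remembered counterexamples, and since they come from a family of VC dimension $d$, most of them must be small.

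Learning from random counterexamples was studied by Angluin and Dohrn [11], who obtain $\log_2|\mathcal C|$ expected queries. Braverman *et al.* [12] obtain a bound linear in the Littlestone dimension. These bounds can be smaller than ours for particular classes, but the learners maintain the version space of all counterexamples. Głuch and Urbanke [13] reach error $\varepsilon$ with $d\cdot\operatorname{polylog}(1/\varepsilon)$ counterexamples and hypotheses outside the class. What is new here is that a local rule inside the class succeeds with $O(d)$ memory, whatever the size of the domain.

Some ingredients have precedents. Inequality (1) below is the mechanism behind learning from positive and unlabeled data [14]. The coupling and covering arguments come from smoothed online learning [15], and Lemma 6 is akin to the analysis of empirical risk minimization in [16]. The anchor resembles the slowly updated target network of [17].

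Section 2 defines the model. Section 3 shows what goes wrong when its components are removed. Section 4 contains the main theorem and matching lower bounds. Section 5 treats learning without a teacher and real-valued concepts, and Section 6 discusses limitations.

## 2. Preliminaries

Let $X$ be a domain of $n$ instances and let $\mathcal C\subseteq\{0,1\}^X$ be a class with at least two concepts. We identify concepts with subsets of $X$. The VC dimension $\operatorname{VCD}(\mathcal C)$ is the largest size of a set on which $\mathcal C$ realizes all labelings. The target is denoted by $c^*$, and an *example for* $c^*$ is a pair $(x,c^*(x))$.

For a sequence $\boldsymbol s$ of examples, $\mathcal C(\boldsymbol s)$ is the set of concepts consistent with it. The sequence $\boldsymbol s\circ_\mu z$ results from appending $z$ and keeping the last $\mu$ entries. The teaching dimension $\operatorname{TD}(c,\mathcal C)$ is the least length of an $\boldsymbol s$ with $\mathcal C(\boldsymbol s)=\{c\}$.

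We fix a probability distribution $P$ on $X$ with full support and put
$$\delta(g,h)=P(\{x\mid g(x)\ne h(x)\}).$$
For uniform $P$ this is the normalized Hamming distance. For a distribution $Q$ and a function $w$, we write $Q(w)=\sum_xQ(x)w(x)$.

We use three standard properties of a family $\mathcal F$ of VC dimension at most $d$, where $d\geq1$, and an arbitrary distribution $Q$.

**(V1)** For $0<\gamma\le1$ there is a subfamily $\mathcal N$ of size at most $(30/\gamma)^d$ such that every $F\in\mathcal F$ has an $A\in\mathcal N$ with $Q(A\triangle F)\le\gamma$ (Haussler [18]).

**(V2)** There is an absolute constant $K_1$ such that, for independent $u_1,\dots,u_m\sim Q$ (see [19]),
$$\mathbb E\max_{F\in\mathcal F}\bigl|\,|\{t\mid u_t\in F\}|-mQ(F)\bigr|\le K_1\sqrt{dm}.$$

**(V3)** The differences, and likewise the unions, of two sets taken from such families form a family of VC dimension at most $10d$. This follows from Sauer's lemma, since $(10e)^{2d}<2^{10d}$.

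### 2.1. The Teaching Model

*The Learner.* Besides the memory size $\mu\in\mathbb N^+\cup\{\infty\}$ there is a parameter $m\in\mathbb N^+$, the mean lifetime of an anchor.

**Definition 1.** The *anchored learner* $\mathcal A_{\mu,m}$ is the following randomized algorithm.

> *Current state:* memory $\boldsymbol s$, hypothesis $h\in\mathcal C$, anchor $a\in\mathcal C$.
>
> *Input:* an example $z$.
>
> 1. Set $\boldsymbol s:=\boldsymbol s\circ_\mu z$.
> 2. If $z$ is inconsistent with $h$, choose a new $h$ uniformly at random among the concepts in $\mathcal C(\boldsymbol s)$ that minimize $\delta(\cdot,a)$.
> 3. With probability $1/m$, *renew* the anchor by setting $a:=h$.

A state is *fresh* if $h=a$ and the memory consists of examples for $c^*$ that are consistent with $h$. Teaching starts in a fresh state, for instance with an empty memory and an arbitrary hypothesis $h_0$. The hypothesis after $t$ rounds is $h_t$. The *teaching time* is the least $t$ with $h_t=c^*$. From then on the hypothesis does not change.

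*The Teacher.* In every round the teacher presents an example for $c^*$. A teacher with feedback may use the history of the process. A teacher without feedback fixes its sequence in advance.

**Definition 2.** Let $0<\alpha\le1$. A teacher is *$\alpha$-fair* if, after every history ending in a hypothesis $h\neq c^*$, it presents each $x$ with $h(x)\ne c^*(x)$ with probability at least $\alpha P(x)/\delta(h,c^*)$. For $\alpha=1$ we speak of the *random teacher*.

The random teacher uses only $P$, $c^*$, and the current hypothesis. An $\alpha$-fair teacher may, with probability $1-\alpha$, hand the round to an adversary who sees everything and presents any correct example.

**Fact 1.** *Under every teacher, $h$ is always consistent with the memory, and $\delta(h,a)\le\delta(c^*,a)$. Hence the state after a renewal is fresh. Moreover, the error sets $F=h\triangle c^*$ and $D=a\triangle c^*$ satisfy*
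$$P(F)\le2P(F\cap D)\le 2P(D).\tag{1}$$

*Proof.* Both invariants hold initially. Step 2 preserves them because $c^*\in\mathcal C(\boldsymbol s)$, and a renewal makes $\delta(h,a)=0$. Finally,
$$P(F)+P(D)-2P(F\cap D)=\delta(h,a)\le P(D).\qquad\square$$

Our upper bounds use Step 2 only through Fact 1 and conservativeness. They therefore hold for every way of breaking ties.

## 3. Varying the Anchor, the Feedback and the Memory

In this section $P$ is uniform. We first show that a Hamming neighborhood must not be centered at the current hypothesis, and that the anchor has to be slow.

**Fact 2.** *Let $b\ge2$ and $n\ge\mu+4b$. Let $\mathcal C$ consist of $\emptyset$ and all sets of size $2b$, so that $\operatorname{VCD}(\mathcal C)=2b$. Let $c^*=\emptyset\neq h_0$.*

1. *Every teacher needs at least $e^{(b-1)/m}$ expected rounds for $\mathcal A_{\mu,m}$. For $m=1$ no teacher succeeds.*
2. *Suppose instead that a contradicted learner chooses uniformly among the consistent concepts in some Hamming ball around its current hypothesis. Then every teacher needs at least $n-\mu-2b$ expected rounds.*

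*Proof.* Suppose the memory contains $j$ points of a nonempty anchor. Replacing them by points outside the anchor and the memory gives a consistent concept at Hamming distance $2j$. The target is at distance $2b$, so it can be chosen only if $j\ge b$.

In a fresh state $j=0$, and $j$ grows by at most one per round. Thus some anchor has to survive $b-1$ opportunities for renewal. Each does so with probability $(1-1/m)^{b-1}$, which proves (1).

For (2), a ball containing $\emptyset$ also contains every set obtained by exchanging the refuted point for a point outside the hypothesis and the memory. There are at least $n-\mu-2b$ such sets, and all are consistent. $\square$

Next, feedback is indispensable, even if the teacher knows the initial state.

**Fact 3.** *Let $n\ge3$ and let $\mathcal C$ consist of $\emptyset$, $X$, and all co-singletons, so that $\operatorname{VCD}(\mathcal C)=2$. For $h_0=\emptyset$ and $c^*=X$, every teacher without feedback needs more than $n/2$ expected rounds for $\mathcal A_{\mu,m}$.*

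*Proof.* The first example sends the learner to one of $n-1$ co-singletons, uniformly at random. It stays there until the missing point is presented. This takes at least $(1+\dots+(n-1))/(n-1)=n/2$ further rounds on average. $\square$

A memory substantially below the VC dimension is also fatal.

**Fact 4.** *Let $\mathcal C$ be the class of parity functions on $\{0,1\}^d$, let $\mu\le d$, and let $h_0\neq c^*$. Every teacher needs at least $2^{d-\mu}$ expected rounds for $\mathcal A_{\mu,m}$.*

*Proof.* Distinct parities have distance $1/2$. A contradicted learner thus either returns to its anchor, which is wrong, or chooses uniformly among at least $2^{d-\mu}$ consistent parities. $\square$

Finally, one might hope to replace the neighborhood by the other two refinements suggested in [10]. Call a learner *static* if it has a fixed positive prior on $\mathcal C$ and, whenever it changes its hypothesis, samples from this prior conditioned on consistency with its memory. It may select the memorized examples in any way.

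**Theorem 5.** *For every $K\ge1$ there are constants $d_0,n_0$ and classes $\mathcal C_\ell$, $\ell\geq1$, of VC dimension $\ell d_0$ over $\ell n_0$ instances with the following property. For every static learner memorizing at most $K\ell d_0$ examples there is a target for which every teacher needs at least $2^{\ell/2}$ expected rounds, from every other initial hypothesis.*

*Proof.* By [6], the ratio of recursive teaching dimension to VC dimension is unbounded over finite classes. The recursive teaching dimension of $\mathcal C$ equals $\max_{\mathcal B\subseteq\mathcal C}\min_{c\in\mathcal B}\operatorname{TD}(c,\mathcal B)$ [20]. So there is a class $\mathcal B$, of some VC dimension $d_0\ge1$ over $n_0$ instances, in which every concept has teaching dimension greater than $2Kd_0$.

Let $\mathcal C_\ell$ be the product of $\ell$ copies of $\mathcal B$ on disjoint domains. A memory of at most $K\ell d_0$ examples has at most $2Kd_0$ examples in each of at least $\ell/2$ copies. In each such copy at least two concepts remain consistent. Hence at least $2^{\ell/2}$ concepts are consistent with the memory. A target of least prior weight is therefore chosen with probability at most $2^{-\ell/2}$ per round. $\square$

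No other result of ours depends on [6]. By Theorem 8, the anchored learner is taught these classes in $O(\ell)$ expected rounds, with a memory that is an absolute constant times their VC dimension.

## 4. Teaching Anchored Learners with Feedback

### 4.1. Sets that Avoid Earlier Counterexamples

The counterexamples are not independent, since each is drawn from the errors of a hypothesis that depends on its predecessors. A particular hypothesis may therefore have a large error after many rounds. The next lemma controls the *average* error over $O(d)$ rounds.

**Lemma 6.** *For all $\beta,\eta\in(0,1]$ there is a $K$ with the following property. Let $Q$ be a distribution on $X$, let $\mathcal F$ have VC dimension at most $d$, where $d\geq 1$, and let $m\ge Kd$. Consider a random process in whose rounds $t=1,\dots,m$*

1. *the past determines a set $F_t\in\mathcal F$ and a function $w_t\colon X\to[0,1]$ vanishing outside $F_t$;*
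2. *a point $u_t\sim Q$ is drawn independently of the past and is marked with probability $\beta w_t(u_t)$.*

*The past may include further randomness. If no $F_t$ contains a point marked in an earlier round, then*
$$\frac1m\sum_{t=1}^m\mathbb E\,Q(w_t)\le\eta.$$

*Proof.* Put $\gamma=\beta\eta^2/20$ and take $\mathcal N$ from (V1). Choose $K$ so large that
$$30e^{-2\gamma^2K}\le\gamma^2,\qquad K\ge10K_1^2/\gamma^2,\qquad K\ge2/\eta^2.$$
For $A\in\mathcal N$ define
$$M_t(A)=\sum_{s<t}\Bigl(\beta Q(w_s\mathbf 1_A)-\mathbf 1[u_s\text{ is marked in round }s\text{ and }u_s\in A]\Bigr).$$
Let $\Delta_1$ be the maximum of $M_t(A)$ over $A\in\mathcal N$ and $t\le m$. Let $\Delta_2$ be the maximum of $|\{s\le m\mid u_s\in A\setminus F\}|$ over all $A,F\in\mathcal F$ with $Q(A\setminus F)\le\gamma$.

*Claim 1.* $\mathbb E\Delta_1\le2\gamma m$ and $\mathbb E\Delta_2\le2\gamma m$.

*Proof.* For fixed $A$, the sequence $M_t(A)$ is a martingale, and given the past each increment lies in an interval of length one. The maximal Azuma–Hoeffding inequality and a union bound give
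$$\Pr[\Delta_1>\gamma m]\le(30/\gamma)^de^{-2\gamma^2m}\le\gamma.$$
As $\Delta_1\le m$, the first bound follows.

The points $u_s$, marked or not, are independent with law $Q$. So (V2) and (V3) give $\mathbb E\Delta_2\le\gamma m+K_1\sqrt{10dm}\le2\gamma m$. $\square$ (Claim 1)

*Claim 2.* For every $t$ we have $\beta\sum_{s<t}Q(w_sw_t)\le\Delta_1+\Delta_2+\gamma m$.

*Proof.* Choose $A\in\mathcal N$ with $Q(A\triangle F_t)\le\gamma$. Since $w_t\le\mathbf 1_{F_t}$, we have $Q(w_sw_t)\le Q(w_s\mathbf 1_A)+\gamma$. So the left side is at most $\gamma m+M_t(A)$ plus the number of earlier rounds that marked a point of $A$. All those points lie in $A\setminus F_t$. Hence there are at most $\Delta_2$ such rounds. $\square$ (Claim 2)

Now let $W=\sum_tw_t$. By the two claims,
$$\mathbb E\,Q(W^2)\le m+2\sum_t\mathbb E\sum_{s<t}Q(w_sw_t)\le m+\frac{10\gamma m^2}{\beta}\le\eta^2m^2.$$
Jensen's inequality yields $\mathbb E\,Q(W)\le\eta m$. $\square$

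### 4.2. The Teaching Time

The renewals divide the process into *phases*. Each phase starts in a fresh state and ends with a renewal.

To study one phase, let the *frozen process* be the teaching process in which the coin of Step 3 always decides against renewal. Denote its hypotheses by $g_0=a,g_1,g_2,\dots$. Let $\tau$ be independent of it, with
$$\Pr[\tau=t]=\tfrac1m\left(1-\tfrac1m\right)^{t-1},\qquad t\ge1.$$
The real phase is distributed like the frozen process stopped at $\tau$, and the next anchor is $g_\tau$. This random stopping time turns the average in Lemma 6 into progress.

**Lemma 7.** *For every $\alpha\in(0,1]$ there is a $K_\alpha$ such that, if $\mu\ge m\ge K_\alpha\operatorname{VCD}(\mathcal C)$ and the teacher is $\alpha$-fair, then*
$$\mathbb E\bigl[e^{\tau/(2m)}\,\delta(g_\tau,c^*)\bigr]\le\tfrac12\,\delta(a,c^*).$$

*Proof.* We may assume $a\ne c^*$. Put
$$D=a\triangle c^*,\qquad Q=P(\cdot\mid D),\qquad F_t=g_t\triangle c^*,\qquad w_t=\mathbf 1_{F_t}.$$
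The family $\{c\triangle c^*\mid c\in\mathcal C\}$ has the same VC dimension as $\mathcal C$. Let $K_\alpha$ be the constant of Lemma 6 for $\beta=\alpha/2$ and $\eta=1/20$.

Let $\nu_t$ be the conditional law of the instance presented in answer to $g_t$. Fairness and $P(F_t)\le2P(D)$ give
$$\nu_t(x)\ge\beta\,Q(x)w_t(x)\quad\text{for all }x.\tag{2}$$
We can therefore generate this instance as follows. Draw $u\sim Q$ and mark it with probability $\beta w_t(u)$. If it is marked, present it. Otherwise present an instance drawn from the normalization of $\nu_t-\beta Qw_t$. This does not change the law of the frozen process.

Consider $m$ consecutive hypotheses $g_j,\dots,g_{j+m-1}$. Since $\mu\ge m$, a point marked in answer to one of them remains in the memory while the later ones are held. By Fact 1 it lies outside their error sets. So Lemma 6 applies. As $\delta(g_t,c^*)\le2P(D)Q(w_t)$ by (1), we obtain, for every $j\ge0$,
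$$\frac1m\sum_{t=j}^{j+m-1}\mathbb E\,\delta(g_t,c^*)\le\frac{\delta(a,c^*)}{10}.\tag{3}$$

For $im<t\le(i+1)m$ we have $\Pr[\tau=t]\,e^{t/(2m)}\le\frac1me^{-i}e^{(i+1)/2}$. Since $\tau$ is independent of the frozen process, (3) gives
$$\mathbb E\bigl[e^{\tau/(2m)}\delta(g_\tau,c^*)\bigr]\le\frac{\delta(a,c^*)}{10}\cdot\frac{e^{1/2}}{1-e^{-1/2}}<\frac{\delta(a,c^*)}2.\qquad\square$$

We can now state the main result.

**Theorem 8.** *Let $\mathcal C$ have VC dimension $d$ and let $\mu\ge m\ge K_\alpha d$. For every target, every fresh initial state and every $\alpha$-fair teacher, the learner $\mathcal A_{\mu,m}$ satisfies*
$$\mathbb E\,\delta(h_t,c^*)\le4e^{-t/(2m)}\,\delta(h_0,c^*)\qquad(t\ge0).\tag{4}$$
*If $P$ is uniform, the expected teaching time is at most*
$$m\left(3+\log_2\Bigl(1+\frac{4n}{\alpha m}\Bigr)\right).\tag{5}$$
*In particular, for the random teacher and uniform $P$, a suitable $\mu=m=O(d)$ gives expected teaching time $O(d\log(2n/d))$.*

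*Proof.* Let $T_k$ be the time of the $k$-th renewal, with $T_0=0$. Let $\delta_k$ be the distance between the anchor and $c^*$ at time $T_k$. Conditioned on any history, the teacher remains $\alpha$-fair. Applying Lemma 7 to one phase after another gives
$$\mathbb E\bigl[e^{T_k/(2m)}\delta_k\bigr]\le2^{-k}\delta_0.\tag{6}$$

If $T_k\le t<T_{k+1}$, then $\delta(h_t,c^*)\le2\delta_k$ by (1). Given the history up to a time $T_k\le t$, the event $t<T_{k+1}$ has probability $(1-1/m)^{t-T_k}\le e^{-(t-T_k)/(2m)}$. Therefore
$$\mathbb E\,\delta(h_t,c^*)\le2e^{-t/(2m)}\sum_{k\ge0}\mathbb E\bigl[e^{T_k/(2m)}\delta_k\bigr],$$
and (4) follows from (6).

Now let $P$ be uniform. Call a round *active* if it begins with a wrong hypothesis. The teaching time is the number of active rounds.

Consider the frozen process of a phase whose anchor has error set $D$. In an active round with error set $F$, the teacher presents a point of $F\cap D$ with probability at least $\alpha/2$, by fairness and (1). Within $m$ consecutive rounds these points are distinct, because the hypothesis is consistent with the memory. So any $m$ consecutive rounds contain at most $2|D|/\alpha$ active ones in expectation.

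The real phase lasts longer than $im$ rounds with probability at most $e^{-i}$, independently of the frozen process. Its expected number of active rounds is thus at most $(2|D|/\alpha)\sum_{i\geq0}e^{-i}\le4|D|/\alpha$. It is also at most $\mathbb E\tau=m$.

By (6), the anchor at time $T_k$ has $\mathbb E|D|\le n2^{-k}$. Hence the expected teaching time is at most
$$\sum_{k\ge0}\min\{m,\ 4n2^{-k}/\alpha\}.$$
Since $\sum_{k\ge0}\min\{1,y2^{-k}\}\le3+\log_2(1+y)$ for $y>0$, this proves (5). $\square$

The teachers of [10] are deterministic functions of the learner's state. For finite $\mu$, teaching $\mathcal A_{\mu,m}$ is a finite stochastic shortest path problem, so an optimal teacher of that kind exists (cf. [10, Section 4.1]). It satisfies (5) as well.

### 4.3. Lower Bounds for Arbitrary Learners

We next ask whether a different learner could make better use of the random teacher. For the memory we use Raz's theorem [21]:

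> For every $\kappa<1/20$ there is a $\lambda>0$ such that a branching program of width at most $2^{\kappa d^2}$, reading at most $2^{\lambda d}$ uniformly random labeled examples, identifies a uniformly random parity on $\{0,1\}^d$ with probability $O(2^{-\lambda d})$.

The time bound is an argument of the type used in [22].

**Theorem 9.** *Let $P$ be uniform and consider the random teacher.*

1. *For all $d\geq1$ and $q\ge3$ there is a class of VC dimension $d$ over $n=dq$ instances on which every learner, with unlimited memory and arbitrary hypotheses, needs at least $\frac d4(\ln(n/d)-1)$ expected rounds for some target.*
2. *For the parities on $\{0,1\}^d$, every learner whose state consists of a hypothesis from the class, one further concept, and at most $d/25$ examples needs $2^{\Omega(d)}$ expected rounds for some target.*

*Proof.* Given a stream of independent uniform examples, pass on to the learner exactly those that contradict its current hypothesis. This simulates the random teacher, and the teaching time equals the number of mistakes made on the stream.

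(1) Let $X=\{1,\dots,d\}\times\{1,\dots,q\}$, and let $c_\theta(i,j)=1$ iff $j\le\theta_i$. Choose the $\theta_i$ independently and uniformly from $\{0,\dots,q\}$.

After $t$ stream examples, $\theta_i$ is conditionally uniform on an interval of some number $G$ of values. Every predictor then errs on a uniform point of block $i$ with probability at least
$$\frac1q\sum_{j=1}^{G-1}\frac{\min\{j,G-j\}}G\ge\frac{G-1}{4q}.$$
If $t_i$ of the instances fell into block $i$, they divide $\{0,\dots,q\}$ into at most $t_i+1$ intervals. By Cauchy–Schwarz, the interval containing $\theta_i$ has expected size at least $(q+1)/(t_i+1)$. Since $\mathbb E t_i=t/d$, Jensen's inequality gives $\mathbb EG\ge qd/(t+d)$.

So example $t+1$ causes a mistake with probability at least $\frac14\bigl(\frac d{t+d}-\frac1q\bigr)$. Summing over $0\le t<n-d$ gives the assertion.

(2) For large $d$ the learner has at most $2^{2d+(d+2)d/25}\le2^{d^2/21}$ states. Suppose its expected teaching time is at most $T$ for every target. A wrong parity is contradicted by half of the examples. So by Markov's inequality, the hypothesis after $\lceil4T\rceil$ stream examples is correct with probability at least $1/2$. Fixing the learner's coins for each stream position yields a branching program that is as successful on a random target. Raz's theorem gives $T=2^{\Omega(d)}$. $\square$

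Fairness cannot simply be dropped either. For the class of singletons, an adversary forces every learner with hypotheses from the class to use $\Omega(n)$ expected rounds on some target, by always returning the negative counterexample (cf. [23]).

## 5. Learning without a Teacher and Teaching Real-Valued Concepts

### 5.1. Selective Memory in Place of a Teacher

Suppose that examples are drawn independently from $P$, and that the learner ignores those consistent with its hypothesis. This simple selective memory produces the random teacher.

For comparison, the memory used by boosting [24] grows with $1/\varepsilon$, and the constant-memory method of [25] has a sample compression size in the exponent of its sample bound. Those methods need not know $P$, whereas ours does.

**Theorem 10.** *Let $\mathcal A_{\mu,m}$ satisfy the assumptions of Theorem 8 with $\alpha=1$, and let it process only its mistakes on an independent stream from $P$. For every $\varepsilon>0$, the expected number of stream examples that arrive while its error exceeds $\varepsilon$ is at most $36m/\varepsilon$.*

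*Proof.* For $y>0$ let $N(y)$ be the number of $t\ge0$ with $y<\delta(h_t,c^*)\le2y$, where $t$ counts processed examples. Each such round $t\ge1$ ends in a renewal with probability $1/m$. So in expectation at most $m$ of them occur up to and including the first that does.

The state is then fresh and has error at most $2y$. By (4) and Markov's inequality, the expected number of later hypotheses with error above $y$ is at most $\sum_{t\ge1}8e^{-t/(2m)}\le16m$. Allowing for $t=0$, we get $\mathbb EN(y)\le18m$.

A hypothesis with error above $y$ is held for at most $1/y$ stream examples in expectation. Summing over $y=2^j\varepsilon$, $j\geq0$, gives $36m/\varepsilon$. $\square$

Thus the hypothesis held at a uniformly random one of the first $\lceil360m/\varepsilon\rceil$ arrivals has error at most $\varepsilon$ with probability at least $9/10$. With $\mu=m=O(d)$, this learner stays inside the class, reads $O(d/\varepsilon)$ examples, and stores $O(d)$ of them.

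### 5.2. Labels in a Metric Space

Iterative machine teaching [26] seeks exponential convergence for real-valued hypotheses. It obtains this for gradient learners under conditions on the loss and on the available examples. For the anchored learner a combinatorial condition is enough.

Let $(Y,\rho)$ be a metric space and let $1\le p<\infty$. The domain $X$ is still finite, but $\mathcal C\subseteq Y^X$ may be infinite. We now put
$$\delta(g,h)=\sum_xP(x)\,\rho(g(x),h(x))^p.$$
A nearest concept need not exist. So in Step 2 the learner takes, by any fixed rule, a consistent concept for which $\delta(\cdot,a)$ is within a factor $21/20$ of the infimum. The *residual teacher* presents $x$ with probability proportional to $P(x)\rho(h(x),c^*(x))^p$.

**Theorem 11.** *For every $p$ there is a $K$ with the following property. Suppose the sets $\{x\mid c(x)\ne c^*(x)\}$, $c\in\mathcal C$, form a family of VC dimension at most $d$, where $d\geq1$, and let $\mu\ge m\ge Kd$. Then, from every fresh state, the residual teacher achieves*
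$$\mathbb E\,\delta(h_t,c^*)\le2\cdot3^p\,e^{-t/(2m)}\,\delta(h_0,c^*).$$

For real-valued classes, (V3) shows that $d$ can be taken to be ten times the pseudo-dimension.

*Proof.* As in Fact 1, every hypothesis $g$ is consistent with the memory and satisfies $\delta(g,a)\le\frac{21}{20}\delta(c^*,a)$. Consider a frozen process with $a\neq c^*$ and one of its hypotheses $g$. Write $\|\cdot\|$ for the norm of $L_p(P)$ and set
$$v(x)=\rho(g(x),c^*(x)),\qquad r(x)=\rho(a(x),c^*(x)),\qquad R=\|r\|.$$
The triangle inequality gives $\|v-r\|^p\le\frac{21}{20}R^p$, and so $\|v\|\le3R$.

Let $f=\min\{v,r\}$ and $\bar f=\max\{v,r\}$. Define $Q(x)=P(x)r(x)^p/R^p$ and $w=(f/r)^p$, with $w=0$ where $r=0$. Then $w$ takes values in $[0,1]$, vanishes where $g=c^*$, and has $Q(w)=\|f\|^p/R^p$. Since $f\le v$ and $\|v\|\le3R$, the teacher presents $x$ with probability at least $3^{-p}Q(x)w(x)$. This is (2) with $\beta=3^{-p}$.

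By convexity we have, pointwise,
$$|v-r|^p=(\bar f-f)^p\ge\bar f^{\,p}-pf\bar f^{\,p-1}\ge v^p+r^p-(p+1)f\bar f^{\,p-1}.$$
Taking expectations, and using Hölder's inequality and $\|\bar f\|\le4R$, we get
$$\frac{\delta(g,c^*)}{\delta(a,c^*)}\le\frac1{20}+(p+1)4^{p-1}Q(w)^{1/p}.$$

Choose $\eta$ with $(p+1)4^{p-1}\eta^{1/p}=1/20$, and take $K$ from Lemma 6. The coupling in the proof of Lemma 7, Lemma 6, and Jensen's inequality now yield (3), hence the conclusion of Lemma 7, and hence (6). The derivation of (4) applies with $\delta(h_t,c^*)\le3^p\delta_k$ in place of $\delta(h_t,c^*)\le2\delta_k$. $\square$

## 6. Conclusions and Future Work

One neighborhood rule makes every finite class teachable with memory linear in its VC dimension, by a teacher who does not know the class. The neighborhood has to be centered at a slowly changing hypothesis, and the teacher needs feedback. A fixed prior cannot replace the neighborhood, even together with selective memory.

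The result has limits. It is the memory that is linear in $d$. The total number of examples carries a logarithmic factor, which is unavoidable for the random teacher. Each mind change requires a nearest consistent concept, and for succinctly represented classes this may be hard to compute. The teacher must also be fair with respect to the distribution that defines the learner's distance.

Our constant in the memory bound is large, while Fact 4 only shows that about $d$ examples are needed. Determining the exact threshold is an open problem. It also remains to be seen whether an anchored learner with linear memory can tolerate a teacher who is inconsistent in a constant fraction of the rounds.
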